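# Golden-Ratio Bounds for Support Covers in Sparse Nonnegative Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix-wise sparse nonnegative least squares can be tackled in two steps: list candidate solutions for each column, then select one candidate per column. With a dictionary of $r$ atoms, an exact first step may examine on the order of $2^r$ supports. In this paper, we study how far this number can be reduced. We call a list of supports an $\alpha$-cover if every support contains a listed one whose residual norm is at most $\alpha$ times as large. For every $\alpha$, we construct entrywise positive data on which any $\alpha$-cover has at least $F_{r+3}-1$ members, where $F_i$ is the $i$th Fibonacci number. This is the exact worst case when $\alpha$ is large enough in terms of $r$. For fixed $\alpha$, the worst-case growth rate is $\varphi+O(\alpha^{-2})$ as $\alpha\to\infty$, where $\varphi$ is the golden ratio, and $2-\Theta(\varepsilon\log(1/\varepsilon))$ as $\alpha=1+\varepsilon\to1$. These bounds need no assumption on noise or conditioning, and no complexity hypothesis. We also obtain, for every fixed $\varepsilon>0$, a randomized $(1+\varepsilon)$-approximation for the matrix-wise problem whose cost is exponential in $r$ with base less than 2.

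## 1 Introduction

Given a dictionary $A\in\mathbb R^{m\times r}$, whose columns $a_i$ are called atoms, and a vector $b\in\mathbb R^m$, nonnegative least squares (NNLS) minimizes $\|Ax-b\|_2$ over $x\ge0$. In hyperspectral unmixing, for instance, $b$ is a pixel and the atoms are the spectra of materials. One then wants a solution that uses few of them.

### 1.1 Sparse NNLS with multiple right-hand sides

For $B\in\mathbb R^{m\times n}$, Nadisic et al. (2022) introduced the problem

$$\min_X\|B-AX\|_F^2\quad\text{such that}\quad X\ge0\ \text{ and }\ \|X\|_0\le q.\tag{1}$$

Their algorithm, Salmon, has two steps. Step 1 computes the Pareto front of each column, that is, its best solution at each sparsity level. Step 2 distributes the budget $q$ among the columns.

Step 2 is cheap and provably near-optimal, so the difficulty lies in step 1. It is carried out either by heuristics with no general guarantee, or by the branch-and-bound algorithm Arborescent, whose worst case is of the order of exhaustive search. We ask how many of the $2^r$ supports matter once a controlled loss in accuracy is accepted.

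### 1.2 Support covers

For $S\subseteq[r]=\{1,\dots,r\}$, let $A_S$ be the submatrix of atoms indexed by $S$, let $C_S$ be the cone they generate, and define

$$f(S)=\operatorname{dist}(b,C_S)=\min_{x\ge0}\|A_Sx-b\|_2 .$$

**Definition.** Let $\alpha\ge1$. A set $T$ *covers* $S$ if $T\subseteq S$ and $f(T)\le\alpha f(S)$. An *$\alpha$-cover* is a family of sets such that every $S\subseteq[r]$ is covered by one of them. We denote by $N(r,\alpha)$ the least integer such that every pair $(A,b)$ with $r$ atoms has an $\alpha$-cover of at most that size.

Suppose that step 1 provides an $\alpha$-cover for each column. Then some selection is feasible for (1) and has residual norm within a factor $\alpha$ of the optimum. The same lists work for column-wise, row-wise and weighted budgets, because all these constraints are preserved when entries of $X$ are set to zero.

Conversely, row-wise budgets can forbid all atoms outside any given $S$. A list that works for all such budgets must therefore be a cover, already when $n=1$.

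### 1.3 Contribution and outline of the paper

Let $F_0=0$, $F_1=1$, $F_{i+1}=F_i+F_{i-1}$, and $\varphi=(1+\sqrt5)/2$. The notations $O^*$ and $\Omega^*$ hide factors polynomial in $r$ (and in $m$ for running times), with constants that may depend on $\alpha$. We prove the following results.

1. For every $\alpha\ge1$, we have $N(r,\alpha)\ge F_{r+3}-1$. Equality holds when $\alpha>(rF_{r+3})^r$ (Theorems 1 and 3).
2. For every $\alpha>1$, we have $N(r,\alpha)\le5r(r+1)F_{r+3}\,e^{r/(2(\alpha^2-1))}$ (Theorem 4). The growth rate is thus below $1.92$ for $\alpha=2$, below $1.73$ for $\alpha=3$, and below $1.63$ for $\alpha=10$.
3. For fixed $0<\varepsilon\le1/4$, the growth rate of $N(r,1+\varepsilon)$ lies between $2\varepsilon^{2\varepsilon}$ and $2\varepsilon^{\varepsilon/100}$ (Theorems 2 and 5).
4. For every fixed $\alpha>1$, a randomized algorithm builds an $\alpha$-cover at cost $O^*(c^r)$, where $c<2$ and $c\to\varphi$ as $\alpha\to\infty$. This gives an $\alpha$-approximation for (1) that respects the budget exactly (Theorem 5 and Corollary 1).

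These savings come from nonnegativity. For ordinary least squares, all $2^r$ supports can be necessary for every $\alpha$ (Remark 2). Note that our lower bounds concern covers: they do not exclude a faster algorithm that computes only the unweighted Pareto front.

Section 2 reviews related work. Section 3 gives the lower bounds, and Section 4 the upper bounds and the algorithm. We conclude in Section 5.

## 2 Related work

### 2.1 Exact and approximate sparse regression

Sparse regression is NP-hard (Natarajan, 1995). Har-Peled et al. (2018) and Cardinal and Ooms (2020) gave $(1+\varepsilon)$-approximations for constant sparsity $k$, including for convex combinations. The latter runs in time $r^{k-1}$, up to logarithmic factors, when $m$ is also constant. Bhaskara et al. (2015) approximate nonnegative systems in polynomial time, at the price of a larger support and an additive $\ell_1$ error. We know of no earlier $(1+\varepsilon)$-approximation with base less than 2 for arbitrary $m$ and $k$.

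Gupte and Vaikuntanathan (2021) showed that enumeration is essentially optimal for sparse regression under a weighted clique hypothesis. That hypothesis has since been refuted (Alman and Vassilevska Williams, 2026).

Covers are analogous to the approximate Pareto sets of Papadimitriou and Yannakakis (2000), with inclusion of supports in place of a numerical objective.

### 2.2 Random projections

Boutsidis and Drineas (2009) use random projections to shrink an NNLS problem while nearly preserving its objective. Our projections have at most $r$ rows and turn it into a linear system. Bounding a sum of solid angles by counting the faces of a random projection is an idea of Perles and Shephard (1967). We also use backward elimination (see Couvreur and Bresler, 2000) and the following inequality.

**Šidák's inequality** (Šidák, 1967). If $\xi$ is a standard Gaussian vector and $\nu_1,\dots,\nu_k$ are unit vectors, then $\Pr(|\langle\nu_i,\xi\rangle|\le u\text{ for all }i)\ge\prod_i\Pr(|\langle\nu_i,\xi\rangle|\le u)$.

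### 2.3 The noiseless case

The minimal supports with $f(S)=0$ correspond to the vertices of $\{x\ge0:Ax=b\}$. It is known that a polytope with $r$ facets has $O(\varphi^r)$ vertices; see Burton (2010). This says nothing about supports with positive error. Our contribution is to handle all error levels at once.

For $1\le k\le r$ and $d=r-k$, let

$$V(r,k)=\binom{r-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{r-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1},$$

and let $V(r,0)=1$. For $d\ge1$, a $d$-dimensional polytope with at most $r$ vertices has at most $V(r,k)$ facets (McMullen, 1970). The convex hull of the points $(i,i^2,\dots,i^d)$, $i\in[r]$, attains this bound (Gale, 1963).

Split the displayed expression according to the parity of $d$, and use $\sum_j\binom{i-j}{j}=F_{i+1}$. Its sum over $d=0,\dots,r$ is then $F_{r+1}+2F_r+F_{r-1}=F_{r+3}$. The term $d=r$ equals 2, whereas $V(r,0)=1$. Hence

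$$\sum_{k=0}^rV(r,k)=F_{r+3}-1.\tag{2}$$

Given $M\in\mathbb R^{k\times r}$ and $c\in\mathbb R^k$, a *positive basis* of $Mx=c$ is a set $T$ of size $k$ such that $M_T$ is invertible and $M_T^{-1}c>0$. For $k=0$, the empty set is the only positive basis.

**Lemma 1.** *The system $Mx=c$ has at most $V(r,k)$ positive bases.*

*Proof.* We may assume that $0<k<r$ and that a positive basis exists. Slightly increasing its nonbasic variables gives a solution $x^0>0$. The solutions can then be parametrized as $x_i=x_i^0(1-\langle z_i,v\rangle)$, with $v\in\mathbb R^d$ and suitable $z_i\in\mathbb R^d$.

For a positive basis $T$, the $d$ equations $\langle z_i,v\rangle=1$, $i\notin T$, have a unique solution. It satisfies $\langle z_i,v\rangle<1$ for $i\in T$. Thus the convex hull of the $z_i$ has dimension $d$, and distinct positive bases give distinct facets of it. ∎

## 3 Lower bounds on the number of supports

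### 3.1 A dictionary that requires Fibonacci many supports

The polytopes that are extremal for Lemma 1 can be nested. We place each of them at its own error scale, so that one instance contains them all.

**Theorem 1 (Fibonacci lower bound).** *For all $r\ge1$ and $\alpha\ge1$, there is an invertible, entrywise positive $A\in\mathbb R^{r\times r}$ such that, for the all-ones vector $b=\mathbf 1$, every $\alpha$-cover has at least $F_{r+3}-1$ members.*

*Proof.* Let $L_d$ be the space of vectors $(p(1),\dots,p(r))$, where $p$ is a polynomial of degree at most $d$. Let $u_1=\mathbf 1/\sqrt r$. For $2\le k\le r$, let $u_k$ be a unit vector in $L_{r-k+1}\cap L_{r-k}^\perp$. These vectors form an orthonormal basis. For $0<\delta<1$, set

$$A=\sum_{j=1}^r\delta^{j-1}u_ju_j^\top .$$

This matrix is invertible. It tends to $\mathbf 1\mathbf 1^\top/r$ as $\delta\to0$, so it is positive for small $\delta$. Since $A\mathbf 1=\mathbf 1$,

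$$\|Ax-b\|_2^2=\sum_{j=1}^r\delta^{2(j-1)}\langle u_j,x-\mathbf 1\rangle^2.\tag{3}$$

For $1\le k\le r$ and $d=r-k$, the nonnegative vectors that cancel the first $k$ terms form the polytope

$$P_k=\{x\in L_d:\ x\ge0,\ \textstyle\sum_ix_i=r\}.$$

Write $z_i=(i,\dots,i^d)$, and let $\bar z$ be the mean of these points. The parametrization $x_i=1-\langle z_i-\bar z,v\rangle$ identifies $P_k$ with the polar of $\operatorname{conv}\{z_i-\bar z\}$. So $P_k$ has $V(r,k)$ vertices, which is also true for the single point $P_r$.

A nonzero polynomial of degree at most $d$ has at most $d$ roots. Therefore every point of $P_k$ has at least $k$ nonzero entries, and every vertex has exactly $k$. Distinct vertices have distinct supports. We make two observations.

- If $T$ is the support of a vertex $x$ of $P_k$, then (3) gives $f(T)\le\delta^k\|x-\mathbf 1\|_2\le2r\delta^k$.
- If $|T'|<k$, then no nonnegative vector supported in $T'$ lies in $P_k$. The image of these vectors under $x\mapsto(\langle u_j,x\rangle)_{j\le k}$ is a closed cone that misses the image of $\mathbf 1$. Hence $f(T')\ge\eta\delta^{k-1}$, where $\eta>0$ can be chosen to depend only on $r$.

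Take $\delta<\eta/(2r\alpha)$. Then every set of size less than $k$ has error greater than $\alpha f(T)$, so $T$ is covered only by itself. The empty set is also covered only by itself. Summing over $k$ with (2) proves the result. ∎

**Remark 1.** An arbitrarily small change to the constraint in (1) already forces this list size. Fix $\tau>0$ and one of the supports $T$ above. Give weight 1 to the atoms of $T$, weight $1+\tau$ to the others, and allow total weight $|T|$. Every feasible support other than $T$ has size less than $|T|$, so $T$ is the only $\alpha$-approximate one. Thus $r+1$ candidates suffice for unit weights, while a list that serves all weights in $\{1,1+\tau\}$ may need $F_{r+3}-1$.

**Remark 2.** Without the constraint $x\ge0$, no reduction is possible. Take $A(j,i)=(\delta i)^{j-1}$ and $b(j)=(\delta(r+1))^{j-1}$ for $i,j\in[r]$. By the Vandermonde determinant, any $k$ atoms can fit the first $k$ entries of $b$, and fewer atoms cannot. The respective errors are $O(\delta^k)$ and $\Omega(\delta^{k-1})$. For small $\delta$, each of the $2^r$ supports is covered only by itself.

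### 3.2 Approximation factors close to one

The next bound is the usual counting argument for covering designs. Theorem 5 will show that its order is optimal over all dictionaries.

**Theorem 2 (Lower bound at high accuracy).** *For fixed $0<\varepsilon\le1/4$, we have $N(r,1+\varepsilon)=\Omega^*\big((2\varepsilon^{2\varepsilon})^r\big)$.*

*Proof.* Take $A=I$ and $b=\mathbf 1$, so that $f(S)^2=r-|S|$. Let $z=\lfloor r/2\rfloor$ and $\beta=2\varepsilon+\varepsilon^2$. Consider the $\binom rz=\Omega^*(2^r)$ sets that omit exactly $z$ atoms. A set covering one of them omits at most $z+\lfloor\beta z\rfloor$ atoms. It therefore covers at most

$$\binom{z+\lfloor\beta z\rfloor}{z}\le\Big(\frac{e(1+\beta)}\beta\Big)^{\beta r/2}$$

of them. For $\varepsilon\le1/4$, we have $\beta/2\le1.125\,\varepsilon$ and $e(1+\beta)/\beta\le2.2/\varepsilon\le\varepsilon^{-1.6}$. The right-hand side is thus at most $\varepsilon^{-2\varepsilon r}$. ∎

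## 4 Building small covers

In this section, $A$ and $b$ are arbitrary. We first give each support a weight, so that the total weight is at most $F_{r+3}-1$. We then show that every support is covered by sets of substantial total weight.

### 4.1 Weighting supports with a random sketch

Let $G\in\mathbb R^{r\times m}$ have independent standard Gaussian entries, and let $G_k$ consist of its first $k$ rows. The *$k$th sketch* is the system $G_kAx=G_kb$. Define

$$w(T)=\Pr(T\text{ is a positive basis of the }|T|\text{th sketch}).$$

By Lemma 1 and (2),

$$\sum_{T\subseteq[r]}w(T)\le F_{r+3}-1.\tag{4}$$

We use the standard fact that the solution of a square Gaussian sketch has a multivariate Cauchy distribution.

**Lemma 2.** *Let $W\subseteq\mathbb R^m$ be a subspace of dimension $k\le r$, and let $u\ne0$ be orthogonal to $W$. Almost surely there is a unique $v\in W$ with $G_kv=G_ku$. It is distributed as $\|u\|\,\xi/|h|$, where $\xi\in W$ and $h\in\mathbb R$ are independent standard Gaussians.*

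*Proof.* By rotational invariance, the kernel of $G_k$ in $W\oplus\mathbb Ru$ is a uniformly random line. It is therefore distributed as the span of $\xi+hu/\|u\|$. This span contains $v-u$ exactly when $v=-\|u\|\xi/h$. We conclude by the symmetry of $\xi$. ∎

### 4.2 Supports from which few atoms can be removed

Fix $t>0$. An atom $i\in T$ is *cheap in $T$* if

$$f(T\setminus\{i\})^2\le(1+t^2)f(T)^2.$$

A set is *stable* if it has no cheap atom. Removing cheap atoms one at a time leads from any $S$ to a stable $T\subseteq S$ with

$$f(T)\le(1+t^2)^{r/2}f(S).\tag{5}$$

For a standard Gaussian $h$, let $\rho(t)=\mathbb E\big[(1-e^{-t^2h^2/2})^r\big]$.

**Lemma 3.** *(a) Suppose that $f(T)>0$ and that exactly $k$ atoms of $T$ are not cheap. With probability at least $\rho(t)$, the set $T$ contains a positive basis of the $k$th sketch.*

*(b) Every stable $T$ satisfies $w(T)\ge\rho(t)$. If moreover $f(T)=0$, then $w(T)=1$.*

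*Proof.* Let $x$ be an optimal NNLS solution supported in $T$, let $y=Ax$, and let $I$ be the set of atoms of $T$ that are not cheap.

We have $x_I>0$, because an atom with zero coefficient is cheap. The columns of $A_I$ are independent. Otherwise, moving along a dependence would cancel a coefficient in $I$ at no cost. By optimality, $b-y$ is orthogonal to $W=\operatorname{span}A_I$.

(a) The case $k=0$ is trivial. For $k\ge1$, consider

$$R=\{A_Iz:\ x_I+z\ge0\}.$$

This is an intersection of $k$ half-spaces of $W$, with the origin in its interior. If $v$ lies on its boundary, then $y+v\in C_{T\setminus\{i\}}$ for some $i\in I$, and so

$$f(T)^2+\|v\|^2=\|y+v-b\|^2>(1+t^2)f(T)^2.$$

Hence $R$ contains the ball of radius $tf(T)$ in $W$ centered at the origin, and so does each of the $k$ half-spaces.

Let $v\in W$ solve $G_kv=G_k(b-y)$. Apply Lemma 2 and condition on $h$. Šidák's inequality and the Gaussian tail bound $\Pr(|\langle\nu,\xi\rangle|>u)\le e^{-u^2/2}$ give $\Pr(v\in R)\ge\rho(t)$.

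When $v\in R$, the $k$th sketch has a nonnegative solution supported in $T$. It then has a basic one, whose support $T'\subseteq T$ indexes independent columns of $G_kA$. Suppose that $|T'|<k$. Almost surely, $G_k$ is injective on every subspace spanned by $b$ and fewer than $k$ atoms. This would give $b\in C_{T'}$, contradicting $f(T)>0$. So $T'$ is a positive basis.

(b) If $f(T)>0$, apply (a) with $k=|T|$. If $f(T)=0$, then $b=A_Tx_T$ with $x_T>0$, and $G_{|T|}A_T$ is almost surely invertible. ∎

**Theorem 3 (Exact value for large factors).** *If $\alpha>(rF_{r+3})^r$, then $N(r,\alpha)=F_{r+3}-1$.*

*Proof.* Choose $t$ with $(1+t^2)^{r/2}=\alpha$. By (5), the stable sets form an $\alpha$-cover. Moreover,

$$\rho(t)\ge1-r\,\mathbb E\big[e^{-t^2h^2/2}\big]=1-\frac r{\sqrt{1+t^2}}>1-\frac1{F_{r+3}}.$$

By Lemma 3(b) and (4), there are fewer than $F_{r+3}$ stable sets. Theorem 1 gives the matching lower bound. ∎

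### 4.3 The key bound: constant approximation factors

The factor in Theorem 3 grows quickly with $r$. To obtain a good bound for a constant factor, we add up the weights of all the sets that cover $S$.

**Theorem 4 (Near-optimality of the Fibonacci bound).** *For all $r\ge1$ and $\alpha>1$,*

$$N(r,\alpha)\le5r(r+1)\,F_{r+3}\,\exp\Big(\frac r{2(\alpha^2-1)}\Big).$$

*Proof.* We claim that every $S\subseteq[r]$ satisfies

$$\sum_{T\text{ covers }S}w(T)\ \ge\ \mu:=\frac1{5(r+1)}\exp\Big(-\frac r{2(\alpha^2-1)}\Big).\tag{6}$$

We may replace $S$ by a minimal subset with the same error. If $S$ is empty or $f(S)=0$, then $w(S)=1$ and (6) holds.

Otherwise, rescale $b$ so that $f(S)=1$, which leaves the weights unchanged. By minimality, $A_S$ has independent columns, and the projection $y_0$ of $b$ on $C_S$ has positive coefficients. Thus, with $E=\operatorname{span}A_S$,

$$\|y-b\|^2=1+\|y-y_0\|^2\quad\text{for all }y\in E.\tag{7}$$

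*A random face usually covers $S$.* Let $s^2=1+r/(\alpha^2-1)$, and let $\xi$ be standard Gaussian in $E$. Let $z$ be the projection of $y_0+\xi/s$ on $C_S$. Denote by $p(T)$ the probability that the coefficients of $z$ have support $T$.

Projection is nonexpansive, so $\|z-y_0\|\le\|\xi\|/s$. The median of a chi-squared variable is below its mean, so $\|\xi\|^2\le r$ with probability at least $1/2$. In that case, (7) gives $\|z-b\|\le\alpha$. Hence

$$\sum_{T\text{ covers }S}p(T)\ge\tfrac12.\tag{8}$$

*An upper bound on $p(T)$.* For $T\subseteq S$ of size $k$ and $\sigma>0$, define

$$M_\sigma(T)=\Big(\frac\sigma{\sqrt{2\pi}}\Big)^k\int_{C_T}e^{-\sigma^2\|y-b\|^2/2}\,dy.$$

The integral is taken with respect to $k$-dimensional volume. For $k=0$, it is evaluation at the origin.

If $z$ has support $T$, then $y_0+\xi/s$ lies in the orthogonal sum of $C_T$ and the normal cone

$$Q_T=\{\nu\in E:\ \nu\perp A_T,\ \langle\nu,a_i\rangle\le0\text{ for all }i\in S\}.$$

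For $y\in C_T$ and $\nu\in Q_T$, we have $\langle\nu,y\rangle=0$ and $\langle\nu,y_0\rangle\le0$. Therefore

$$\|y+\nu-y_0\|^2\ge\|y-y_0\|^2+\|\nu\|^2.$$

Insert this inequality in the density of $y_0+\xi/s$, and integrate over $C_T+Q_T$. The Gaussian integral in $\nu$ is at most 1. With (7), we obtain

$$p(T)\le e^{s^2/2}M_s(T).\tag{9}$$

*A lower bound on $w(T)$.* Let $y_T$ be the projection of $b$ on $\operatorname{span}A_T$, and let $g=\|b-y_T\|$. By (7), $g\ge1$.

By Lemma 2, $w(T)$ is the probability that $y_T+g\xi'/|h|\in C_T$, where $\xi'$ is standard Gaussian in $\operatorname{span}A_T$. The variable $\sigma=|h|/g$ has density $g\sqrt{2/\pi}\,e^{-g^2\sigma^2/2}$ on $(0,\infty)$. Also, $\|y-b\|^2=g^2+\|y-y_T\|^2$ on $C_T$. Conditioning on $\sigma$ gives

$$w(T)=g\sqrt{2/\pi}\int_0^\infty M_\sigma(T)\,d\sigma.$$

For $\sigma\le s$, we have $M_\sigma(T)\ge(\sigma/s)^kM_s(T)$. Since $s\ge1$, integrating over $(0,s)$ yields

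$$w(T)\ge\frac{\sqrt{2/\pi}}{r+1}\,M_s(T).\tag{10}$$

Inequalities (8), (9) and (10), together with $\sqrt{2\pi e}<5$, prove (6).

*Rounding.* Select each $T$ independently with probability $\min(1,rw(T)/\mu)$. By (6), a given $S$ is left uncovered with probability at most $e^{-r}$. Add all uncovered sets to the selection. The result is an $\alpha$-cover. By (4), its expected size is at most

$$\frac r\mu(F_{r+3}-1)+2^re^{-r}\le\frac r\mu F_{r+3}.\qquad∎$$

In particular, $\alpha=\sqrt{r+1}$ is enough to come within a factor $O(r^2)$ of Theorem 1.

### 4.4 An algorithm for step 1

The rounding above considers all $2^r$ supports. We now use Lemma 3 to build covers without doing so. For $K\ge2$, let

$$\theta(K)=K^{1/K}\frac K{K-1},$$

which tends to 1 as $K\to\infty$.

> **Algorithm 1: Sketch and enumerate**
>
> **Input:** $A$, $b$, a parameter $K\ge2$, and integers $\ell,U\ge0$.
> **Output:** a family $\mathcal F$ of supports, initially empty.
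>
> 1. Repeat $\lceil6r^{3/2}\theta(K)^r\rceil$ times:
>    - Draw a new Gaussian matrix $G$.
>    - For $k=0,\dots,r$, list the positive bases of the $k$th sketch.
>    - Insert in $\mathcal F$ every set obtained by adding at most $\ell$ atoms to one of these bases.
> 2. Insert in $\mathcal F$ a further $U$ independent, uniformly random subsets of $[r]$.

We measure cost in arithmetic operations, Gaussian samples, and calls to a linear programming or NNLS solver on problems of polynomial size.

**Theorem 5 (Computing a cover).** *With suitable parameters, Algorithm 1 returns an $\alpha$-cover with probability at least $1-2^{-r}$. Its cost and output size are $O^*(c^r)$, where*

- *(a) $c=\varphi\,\theta(K)$, if $\alpha\ge e^{K/2}$ for a fixed $K\ge2$;*
- *(b) $c=2\varepsilon^{\varepsilon/100}$, if $\alpha\ge1+\varepsilon$ for a fixed $0<\varepsilon<1$.*

*Proof.* We first bound the cost of listing bases. If $G_kA$ has rank less than $k$, there is nothing to list. Otherwise, a lexicographic perturbation of the right-hand side removes degeneracy and preserves all positive bases. By Lemma 1, the perturbed polyhedron has at most $V(r,k)$ vertices. Once one is found by linear programming, reverse search lists them at polynomial cost each (Avis and Fukuda, 1992). One round therefore lists its bases at cost $O^*(\varphi^r)$.

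Set $t^2=K/r$ and $u=\sqrt{2r\ln K/K}\le\sqrt r$. The standard bound $\Pr(|h|\ge u)\ge\sqrt{2/\pi}\,e^{-u^2/2}/(1+u)$ gives

$$\rho(t)\ge\Pr(|h|\ge u)\,(1-1/K)^r\ge\frac{\theta(K)^{-r}}{3\sqrt r}.$$

Call $T$ *nearly stable* if it is stable, or if $f(T)>0$ and it has at most $\ell$ cheap atoms. By Lemma 3, each round inserts such a set with probability at least $\rho(t)$. So all rounds miss it with probability at most $e^{-2r}$.

(a) Take $\ell=U=0$. By (5), every $S$ contains a stable $T$ with $f(T)\le e^{K/2}f(S)$. Each $S$ is thus left uncovered with probability at most $e^{-2r}$. A union bound concludes, since $2^re^{-2r}\le2^{-r}$.

(b) Take

$$K=100,\qquad\ell=\lfloor r/100\rfloor,\qquad D=\lfloor\varepsilon r/100\rfloor,\qquad U=\lceil2r\,2^r\varepsilon^D\rceil.$$

Any set reached from $S$ by at most $D$ cheap removals covers $S$, because

$$(1+100/r)^D\le e^\varepsilon\le(1+\varepsilon)^2.$$

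There are three cases.

- If $f(S)=0$, then $S$ is covered by a stable set, by (5).
- If some sequence of at most $D$ cheap removals reaches a nearly stable set, then that set covers $S$.
- Otherwise, each of $D$ successive removals has more than $r/100$ choices. At least $(r/100)^D/D!\ge\varepsilon^{-D}$ distinct sets then cover $S$. The $U$ random sets miss all of them with probability at most $\exp(-U\varepsilon^{-D}2^{-r})\le e^{-2r}$.

In each case, $S$ is left uncovered with probability at most $e^{-2r}$, and the union bound applies again.

It remains to bound the cost. A basis has at most $e^{rH(0.01)}$ extensions, where $H$ is the binary entropy in nats. Since $\varphi\,\theta(100)\,e^{H(0.01)}<1.82$, the rounds cost $O^*(1.82^r)$. Finally, $U=O^*\big((2\varepsilon^{\varepsilon/100})^r\big)$, and $2\varepsilon^{\varepsilon/100}>1.99$ for all $0<\varepsilon<1$. ∎

**Corollary 1 (Matrix-wise sparse NNLS).** *Let $\alpha$ and $c$ be as in Theorem 5, and let $X^*$ be optimal for (1). With probability at least $2/3$, one can compute a feasible $X$ satisfying*

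$$\|B-AX\|_F\le\alpha\|B-AX^*\|_F$$

*at cost $O^*(c^r\,n\log(2n))+O(n^2r^2)$.*

*Proof.* For each column, take the union of $\lceil\log_2(3n)\rceil$ runs of Algorithm 1. With probability at least $2/3$, all $n$ lists are covers. Solve NNLS on every listed support, and keep the best solution at each sparsity level.

The support of each column of $X^*$ is covered by a listed set. Hence some selection has at most $q$ nonzero entries and satisfies the bound. An optimal selection is found by dynamic programming over the columns and the budget used. This takes $O(n^2r^2)$ operations, since we may assume $q\le rn$. ∎

## 5 Conclusion

In this paper, we studied how many supports are needed to approximate an NNLS problem on all of its subdictionaries. Nonnegativity gives an exponential saving for every fixed factor $\alpha>1$, and we determined the order of this saving as $\alpha\to1$. The saving stops at the golden ratio: a positive dictionary can force $F_{r+3}-1$ supports for any factor, and this count is exact once the factor is large enough in terms of $r$.

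Two questions remain open. We do not know whether the growth rate equals $\varphi$ at some finite $\alpha$. Also, the base of our algorithm is $\varphi+O(\log\log\alpha/\log\alpha)$, and we do not know whether the base $\varphi+O(\alpha^{-2})$ of Theorem 4 can be achieved in running time.

## References

Alman J, Vassilevska Williams V (2026) Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783

Avis D, Fukuda K (1992) A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra. Discrete & Computational Geometry 8

Bhaskara A, Suresh AT, Zadimoghaddam M (2015) Sparse solutions to nonnegative linear systems and applications. arXiv:1501.01689

Boutsidis C, Drineas P (2009) Random projections for the nonnegative least-squares problem. Linear Algebra and its Applications 431

Burton BA (2010) The complexity of the normal surface solution space. arXiv:0911.5498

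Cardinal J, Ooms A (2020) Sparse regression via range counting. arXiv:1908.00351

Couvreur C, Bresler Y (2000) On the optimality of the backward greedy algorithm for the subset selection problem. SIAM Journal on Matrix Analysis and Applications 21

Gale D (1963) Neighborly and cyclic polytopes. Proceedings of Symposia in Pure Mathematics 7

Gupte A, Vaikuntanathan V (2021) The fine-grained hardness of sparse linear regression. arXiv:2106.03131

Har-Peled S, Indyk P, Mahabadi S (2018) Approximate sparse linear regression. ICALP

McMullen P (1970) The maximum numbers of faces of a convex polytope. Mathematika 17

Nadisic N, Cohen JE, Vandaele A, Gillis N (2022) Matrix-wise $\ell_0$-constrained sparse nonnegative least squares. Machine Learning. arXiv:2011.11066

Natarajan BK (1995) Sparse approximate solutions to linear systems. SIAM Journal on Computing 24

Papadimitriou CH, Yannakakis M (2000) On the approximability of trade-offs and optimal access of web sources. FOCS

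Perles MA, Shephard GC (1967) Angle sums of convex polytopes. Mathematica Scandinavica 21

Šidák Z (1967) Rectangular confidence regions for the means of multivariate normal distributions. Journal of the American Statistical Association 62
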